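# When Is the Wasserstein Distance to a Set of Measures a Distance? A Splitting Theorem for Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypothesis class declares two probability measures equivalent when they give the same expectation to each of its functions. Si, Blanchet, Ghosh and Squillante compare $P$ with $Q$ through the optimal transport cost $R(P,Q)$ from $P$ to the equivalence class of $Q$. We ask when $R$ is symmetric or, equivalently, when it ignores everything about $P$ that the class ignores. We answer this for every class of continuous functions on a compact metric space and every continuous symmetric cost that vanishes exactly on the diagonal. Symmetry holds if and only if $R$ is a sum of ordinary transport costs between the outputs of countably many Markov kernels, whose laws can be prescribed independently of one another. The decomposition is unique. In particular, no cost makes overlapping marginals symmetric. On a compact convex subset of $\mathbb R^d$ with Wasserstein order $r>1$, the kernels have at most $d$ atoms in total, and for $r\ne2$ they reduce to a single submetry. The worst-case statistical rate of a symmetric class is then governed by one integer.

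## 1 Introduction

Si et al. [14] model a user of the Wasserstein distance who cares about only some characteristics of a distribution. These characteristics form a hypothesis class $\mathcal B$. The data are compared with the set of all measures that agree with the target on $\mathcal B$, and for suitable classes this removes the curse of dimensionality.

The construction discards the irrelevant characteristics of the target. It need not discard those of the data. Consider the main example of [14], in which $\mathcal B$ consists of functions of a few linear projections. Take the squared Euclidean cost and two unit vectors $\theta_1,\theta_2\in\mathbb R^2$ at an angle of $60^\circ$. Let $a$ and $b$ be the points with projections $(1,1)$ and $(1,-1)$. No function in $\mathcal B$ distinguishes the samples $\{a,-a\}$ and $\{b,-b\}$. Yet their costs to the class of the target $\delta_0$ are $4/3$ and $4$. The statistic reacts to a correlation that the user chose to ignore.

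To state the question formally, write $P\sim Q$ if $Pf=Qf$ for all $f\in\mathcal B$, let $\mathcal D_c$ be the optimal transport cost, and put

$$R(P,Q)=\inf\{\mathcal D_c(P,Q'):Q'\sim Q\}.\tag{1}$$

The statistic of [14] is $R_n=R(P_n,P_*)$, where $P_n$ is the empirical measure of $n$ independent draws from $P_*$. *For which classes does $R(P,Q)$ depend on $P$ only through its equivalence class?* These are exactly the classes for which $R$ is symmetric. For costs of Wasserstein order $r$, they are also those for which $R^{1/r}$ is a metric on equivalence classes.

Our first contribution is a complete answer on compact spaces. The function $R$ is symmetric if and only if

$$R(P,Q)=\sum_i\mathcal D_{c_i}(P\kappa_i,Q\kappa_i)$$

for Markov kernels $\kappa_i$ that identify the set of equivalence classes with a full product $\prod_i\mathcal P(Y_i)$. The class may be infinite dimensional, and no smoothness, convexity or triangle inequality is assumed.

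Our second contribution concerns convex Euclidean domains, the setting of the limit theorem in [14]. There each $Y_i$ is a nonnegatively curved space of integer dimension, and each $\kappa_i(x)$ is a finite system of weighted particles. Among orders $r>1$, only $r=2$ allows more than one particle. This determines the worst-case exponent of convergence of $R_n$ for every symmetric class.

Earlier work supplies sufficient conditions for symmetry. Equidistant foliations induce compatible quotients of Wasserstein spaces [6]. On all of $\mathbb R^d$, Gelbrich's formula [7] evaluates (1) for quadratic cost and polynomials of degree at most two. For the convex order, backward and forward projections have equal cost [1]. Kim and Ruan [9] derive this from duality and the behavior of convex functions under $c$-transforms, and they note that general classes have no such relation. The easy part of our theorem uses the same mechanism. Peyré [13, Proposition 16.32] characterizes, by an eikonal equation, when a single moment evolves autonomously under Wasserstein gradient flows. To our knowledge, the symmetric classes on compact spaces have not been classified, even for the finite families of constraints studied in [2].

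Our result is also related to two results in metric geometry: the correspondence of Mendes and Radeschi [12] between certain polynomial algebras and manifold submetries of spheres, and the de Rham theorem of Foertsch and Lytchak [5]. Here we start from a linear space, and both the algebras and the product have to be constructed.

Section 2 states the splitting theorem and gives examples. Section 3 treats convex domains, and Section 4 derives the statistical rates. Complete proofs are in Appendix A.

**Notation.** $\mathcal C(Y)$ denotes the real continuous functions with the uniform norm, and $\mathcal P(Y)$ the Borel probability measures with the weak topology. We write $Pf=\int f\,dP$. A *kernel* is a continuous map $\kappa:\Omega\to\mathcal P(Y)$. We set $P\kappa=\int\kappa(x)P(dx)$ and $(\kappa\varphi)(x)=\int\varphi\,d\kappa(x)$. The Euclidean norm is $|\cdot|$.

## 2 Main Splitting Result

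### 2.1 Costs and Duality

A *cost* on a compact metric space $Y$ is a continuous symmetric function $c:Y\times Y\to[0,\infty)$ that vanishes exactly on the diagonal. The transport cost $\mathcal D_c(P,Q)$ is the minimum of $\int c\,d\gamma$ over couplings $\gamma$ of $P$ and $Q$. As in [14], the $c$-transform is

$$f^c(x)=\max_y\{f(y)-c(x,y)\}.$$

**Assumption 1.** *The space $\Omega$ is compact metric, $c$ is a cost on $\Omega$, and $\mathcal B\subseteq\mathcal C(\Omega)$.*

Let $V$ be the closed linear span of $\mathcal B$ and the constants. The infimum in (1) is attained, and

$$R(P,Q)=\sup_{f\in V}\{Qf-Pf^c\}.\tag{2}$$

This is [14, Theorem 1] for $\Omega\subset\mathbb R^d$. For compact metric spaces it is [9, Theorem 3.2], applied to the cone $V$.

### 2.2 The Splitting Theorem

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(a) $R(P,Q)=R(Q,P)$ for all $P,Q$.*

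*(b) $R(P,Q)=R(P',Q)$ for all $Q$ whenever $P\sim P'$.*

*(c) $f^c\in V$ for every $f\in V$.*

*(d) There are at most countably many compact metric spaces $Y_i$, each with at least two points, costs $c_i$ on $Y_i$, and kernels $\kappa_i:\Omega\to\mathcal P(Y_i)$, such that $P\mapsto(P\kappa_i)_i$ maps $\mathcal P(\Omega)$ onto $\prod_i\mathcal P(Y_i)$ and*

$$R(P,Q)=\sum_i\mathcal D_{c_i}(P\kappa_i,Q\kappa_i).\tag{3}$$

*In this case $V$ is the closed span of the constants and the functions $\kappa_i\varphi$, $\varphi\in\mathcal C(Y_i)$. The triples $(Y_i,c_i,\kappa_i)$ are unique up to reordering and cost-preserving homeomorphisms.*

We call such a class *symmetric*. The empty family in (d) corresponds to the class of constants.

*Sketch of Proof.* The substance is that (a)–(c) imply (d). We pass to the extreme points of the convex set of equivalence classes and show that they form a compact set. Compactness gives faces of finite positive dimension, and stability under the $c$-transform forces a minimal such face to be an edge. Each edge produces a nontrivial algebra of functions on the extreme points. We then prove that every maximal algebra splits off as a direct factor, of the space and of the cost at once. Anything left after removing all factors would contain another edge. □

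**Remark 1.** Suppose $c=\varrho^r$ for a metric $\varrho$ and $r\ge1$. Then (b) is equivalent to the triangle inequality for $R^{1/r}$. Given (b), join $P$ optimally to some $Q'\sim Q$, and then join $Q'$ optimally to a third class. For the converse, use $R(P,P')=R(P',P)=0$ when $P\sim P'$.

Theorem 1 also settles when $R$ is an integral probability metric, a comparison raised in [14, Remark 2]. Symmetry is necessary. For $r=1$ it is sufficient: $f^c\ge f$ is 1-Lipschitz and lies in $V$, so (2) becomes the supremum of $Qf-Pf$ over 1-Lipschitz $f\in V$.

**Remark 2.** Compactness cannot be dropped. For linear functions on $\mathbb R^d$ with quadratic cost, $R$ is the squared distance between the means. The equivalence classes form $\mathbb R^d$, which has no extreme points.

**Example 1 (disjoint marginals).** Let $\Omega=\prod_iY_i$ and $c=\sum_ic_i$, where $\sum_i\max c_i<\infty$. Let $\mathcal B$ consist of the continuous functions of one coordinate. The $c$-transform acts coordinatewise, and (3) holds with $\kappa_i(x)=\delta_{x_i}$.

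**Example 2 (submetries).** A surjection $\pi:(\Omega,\varrho)\to(Y,\rho)$ is a *submetry* if $\varrho(x,\pi^{-1}y)=\rho(\pi x,y)$ for all $x,y$. Quotients by compact isometry groups are examples. For $c=\varrho^r$ we have $(\varphi\circ\pi)^c=\varphi^{\rho^r}\circ\pi$, so the continuous functions of $\pi$ form a symmetric class.

**Example 3 (spectral statistics).** Let $\Omega$ be the set of symmetric $N\times N$ matrices with spectrum in $[0,1]$, with squared Frobenius cost. Let $\mathcal B=\{\operatorname{tr}\varphi(\cdot):\varphi\in\mathcal C[0,1]\}$. The Hoffman–Wielandt inequality [8], which is attained by matrices with a common ordered eigenbasis, gives $(\operatorname{tr}\varphi)^c=\operatorname{tr}\varphi^{c_0}$ with $c_0(s,t)=(s-t)^2$. There is one factor, $Y=[0,1]$ with cost $Nc_0$, and $\kappa(x)$ is the empirical spectral distribution of $x$. Thus the kernels in Theorem 1 cannot be replaced by maps.

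The theorem also yields obstructions that no choice of cost can remove.

**Proposition 1.**

1. *Let $\Omega=\prod_{j=1}^m\Omega_j$, where each $\Omega_j$ is compact metric with at least two points. Let $S_1,\dots,S_L$ be nonempty sets that cover $\{1,\dots,m\}$, none contained in another. The class of continuous functions of the individual blocks $x_{S_l}$ is symmetric for some cost if and only if the $S_l$ are pairwise disjoint.*

2. *Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $\theta_1,\dots,\theta_m$ be linearly independent unit vectors, let $\Theta x=(\theta_j^\top x)_j$, and let $\mathcal B=\{\varphi(\theta_j^\top\cdot):\varphi\in\mathcal C(\mathbb R),\ j\le m\}$. If $\mathcal B$ is symmetric for some cost, then $\Theta\Omega$ is a product of intervals. It is symmetric for $|x-y|^2$ if and only if the $\theta_j$ are orthogonal and $\Omega$ is the orthogonal product of intervals in these directions and a convex set.*

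For instance, on a ball with $m\ge2$, no cost makes the class of [14, Example 3] symmetric when it contains all continuous functions of each projection.

## 3 Convex Euclidean Domains

We now describe the factors for the usual Wasserstein costs.

**Assumption 2.** *The set $\Omega\subset\mathbb R^d$ is compact and convex, $c(x,y)=|x-y|^r$ with $r>1$, and $\mathcal B$ is a symmetric class that contains a nonconstant function.*

**Theorem 2.** *Under Assumptions 1 and 2, each $(Y_i,c_i^{1/r})$ is a geodesic space of nonnegative Alexandrov curvature and integer dimension $k_i\ge1$. For every $x\in\Omega$,*

$$\sum_i k_i\cdot\#\operatorname{supp}\kappa_i(x)\le d.\tag{4}$$

*If $r\ne2$, there is a single factor $Y$, and $V=\{\varphi\circ\pi:\varphi\in\mathcal C(Y)\}$ for a submetry $\pi:\Omega\to Y$.*

For $r\neq2$, then, Example 2 gives all symmetric classes. For $r=2$, equality in (4) occurs in Example 1 on a box, and in Example 3 restricted to diagonal matrices. The proof, in Appendix A.3, shows that the atoms of the kernels can be moved independently by moving $x$.

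**Remark 3.** Each $Y_i$ is infinite. Hence for $r>1$ no nontrivial finite family of moment constraints on a compact convex set is symmetric. The case $r=1$ is different: $\mathcal B=\{x\}$ on $[0,1]$ is symmetric, with $Y=\{0,1\}$ and $\kappa(x)$ the Bernoulli law of mean $x$.

## 4 Statistical Convergence

Define the *effective dimension* of a symmetric class as $k=\max_ik_i\in\{1,\dots,d\}$.

**Theorem 3.** *Under Assumptions 1 and 2, there is a constant $C$ such that, for all $n\ge2$,*

$$C^{-1}n^{-\min\{1/2,\,r/k\}}\le\sup_{P_*\in\mathcal P(\Omega)}\mathbb E[R_n]\le C\,n^{-\min\{1/2,\,r/k\}}\,(\log n)^{\mathbf 1\{k=2r\}}.$$

The proof, in Appendix A.4, combines Theorems 1 and 2 with standard bounds for empirical measures. For quadratic cost, a symmetric class has the uniform exponent $1/2$ of [14, Theorem 4] exactly when all its factors have dimension at most four.

## 5 Discussion

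On a compact space, projection onto a hypothesis class defines a distance between equivalence classes only when that distance is assembled from ordinary transport costs. For every other class, the projection cost depends on characteristics that the class does not record.

Three questions are left open. We do not classify infinite-dimensional classes on noncompact spaces. For $r=2$, Theorem 2 restricts the kernels without listing those that a given convex body admits. We also do not describe the classes that satisfy only $R(P,Q)\le C\,R(Q,P)$.

# Appendix A Proofs of Main Results

## Appendix A.1 Proof of Theorem 1

A signed measure that annihilates $V$ has total mass zero, so it is a multiple of $P-P'$ with $P\sim P'$. By the Hahn–Banach theorem, for $g\in\mathcal C(\Omega)$,

$$g\in V\iff Pg=P'g\text{ whenever }P\sim P'.\tag{A.1}$$

Since $R$ depends on its second argument only through its class, (a) implies (b). Under (b), $R(P,Q)$ is the minimum of $\mathcal D_c$ over both classes, which gives (a). For $f\in V$,

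$$Pf^c=\max_Q\{Qf-\mathcal D_c(P,Q)\}=\max_Q\{Qf-R(P,Q)\},$$

so (b) implies (c) by (A.1). The duality (2) shows that (c) implies (b). Clearly (d) implies (a).

We now assume (a)–(c) and prove (d) in four steps.

### Appendix A.1.1 Reduction to Extreme Points

Let $q:\mathcal P(\Omega)\to V^*$ be restriction to $V$, and let $\mathcal K=q(\mathcal P(\Omega))$ be the set of equivalence classes. It is convex, and it is compact and metrizable in the weak* topology. Let $E$ be its set of extreme points.

We regard $R$ as a function on $\mathcal K\times\mathcal K$, and each $f\in V$ as a continuous affine function on $\mathcal K$. Such an $f$ has the same maximum on $\Omega$, on $\mathcal K$ and on $E$. Thus restriction to $E$ preserves both norm and order.

**Lemma A1.** *Every nonempty closed face of $\mathcal K$ is the zero set of a nonnegative function in $V$. The set $E$ is compact, and $\bar c=R|_{E\times E}$ is a cost on it. Moreover, $\bar c(e,\cdot)\in V|_E$ for $e\in E$, and $f^c|_E=(f|_E)^{\bar c}$ for $f\in V$.*

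*Proof.* For a nonempty closed face $F$, put $\Omega_F=\{x:q\delta_x\in F\}$. If $qP\in F$ and $x\in\operatorname{supp}P$, then the normalized restrictions of $P$ to balls around $x$ also map into $F$. They converge to $\delta_x$ as the balls shrink. Hence $q^{-1}F=\mathcal P(\Omega_F)$. The function $u_F(x)=\min_{y\in\Omega_F}c(x,y)$ therefore satisfies

$$Pu_F=\min_{\sigma\in F}R(qP,\sigma).\tag{A.2}$$

By (A.1), $u_F\in V$, and its zero set in $\mathcal K$ is $F$. For $F=\{e\}$ we write $\Omega_e$ and $u_e$, so that $u_e=R(\cdot,e)$.

Let $e_n\in E$ converge to $\sigma\in\mathcal K$. Consider any subsequence along which $\Omega_{e_n}$ converges to a compact set $A$ in the Hausdorff metric. Then $u_{e_n}$ converges uniformly to $u=\min_{y\in A}c(\cdot,y)$, so $u\in V$. Every $x\in A$ satisfies $q\delta_x=\sigma$. The zero set of $u$ in $\mathcal K$ is thus $q(\mathcal P(A))=\{\sigma\}$. It follows that $\sigma\in E$ and $A=\Omega_\sigma$. Hence $E$ is closed and $e\mapsto u_e$ is norm continuous. So $\bar c$ is continuous. It is symmetric by (a), and it vanishes exactly on the diagonal.

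Finally, $f^c\in V$ is constant on $\Omega_e$. Maximizing $f^c(x)$ over $x\in\Omega_e$ gives

$$f^c(e)=\max_\Omega(f-u_e)=\max_E(f-u_e).\qquad\square$$

Until we return to $\Omega$ in Appendix A.1.4, all functions live on $E$, and we write $c$ for $\bar c$. Thus $V$ is a closed subspace of $\mathcal C(E)$ that contains the constants and all $c(e,\cdot)$, and is stable under the $c$-transform. Products of functions are taken on $E$.

A *face of $E$* is a nonempty zero set of a nonnegative function in $V$. By Lemma A1, these are the intersections of $E$ with nonempty closed faces of $\mathcal K$. For a nonempty closed set $A\subseteq E$, put

$$g^A(x)=\max_{y\in A}\{g(y)-c(x,y)\},\qquad c_A(x)=\min_{y\in A}c(x,y).$$

If $A=\{u=0\}$ is a face and $g\in V$, then $(g-tu)^c\downarrow g^A$ as $t\to\infty$. By Dini's theorem,

$$g^A\in V,\quad\text{and in particular}\quad c_A\in V.\tag{A.3}$$

A *subalgebra* will mean a closed unital subalgebra of $\mathcal C(E)$ contained in $V$. By the Stone–Weierstrass theorem, it consists of all continuous functions of some continuous surjection $\pi:E\to Y$, with $Y$ compact metric. Its *fibers* are those of $\pi$. Finite unions of fibers are faces.

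Call $\psi\in V$ a *feature* if $\phi(\psi)\in V$ for all $\phi\in\mathcal C(\mathbb R)$. By piecewise linear approximation, it suffices that $(\psi-\lambda)_+\in V$ for all real $\lambda$. By Zorn's lemma, every feature lies in a maximal subalgebra.

### Appendix A.1.2 Existence of Features

**Lemma A2.** *Let $A$, $B$ and $A\cup B$ be faces, and suppose that some $h\in V$ equals $0$ on $A$ and $1$ on $B$. Then $g^A-g^B$ is a nonconstant feature for every $g\in V$.*

*Proof.* By (A.3),

$$(g^A-g^B-\lambda)_+=(g+\lambda h)^{A\cup B}-g^B-\lambda\in V.$$

The function $g^A$ attains its maximum only on $A$, and $g^B$ only on $B$. Since $A\cap B=\emptyset$, they do not differ by a constant. □

The lemma applies to two distinct fibers of a subalgebra. It also applies to $\{a\}$ and $\{b\}$ when $\{a,b\}$ is a two-point face, with $h=c(a,\cdot)/c(a,b)$.

**Lemma A3.** *Every face $Z$ of $E$ with more than one point contains a two-point face.*

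*Proof.* We first find a finite-dimensional face by the slicing argument of [4, 11]. Write $Z=E\cap F$ with $F$ a closed face of $\mathcal K$. Let $\sigma$ be the midpoint of two distinct points of $Z$. Since $\sigma\notin E$ and $E$ is compact, there are $g_1,\dots,g_m\in V$ such that the slice

$$S=\{\tau\in F:g_j(\tau)=g_j(\sigma),\ j\le m\}$$

misses $E$. Let $\tau$ be an extreme point of $S$, and put

$$L=\{v\in V^*:\tau\pm\varepsilon v\in\mathcal K\text{ for some }\varepsilon>0\}.$$

This linear space is nonzero because $\tau\notin E$. The points $\tau\pm\varepsilon v$ lie in the face $F$, so extremality of $\tau$ in $S$ makes $(g_1,\dots,g_m)$ injective on $L$. The face of $\mathcal K$ generated by $\tau$ is $\mathcal K\cap(\tau+L)$. It is therefore closed, contained in $F$, and of dimension between $1$ and $m$.

Choose a closed face $G\subseteq F$ of least positive dimension, and let $A=E\cap G$. Then $G$ is the convex hull of $A$, and its proper nonempty faces are points. Consequently:

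$$\text{if }u\in V\text{ is nonnegative on }A\text{ and has two zeros in }A,\text{ then }u=0\text{ on }A.\tag{A.4}$$

Fix $a\in A$, put $g=c(a,\cdot)$, and let $b$ maximize $g$ on $A$. The function $g^A-g\in V$ is nonnegative on $A$ and vanishes at $a$ and at $b\ne a$. By (A.4) it vanishes on $A$, which means that

$$c(a,y)\le c(a,z)+c(z,y)\qquad(y,z\in A).$$

For $y\in A\setminus\{a\}$, the function $c(a,\cdot)+c(y,\cdot)-c(a,y)\in V$ is thus nonnegative on $A$, and it vanishes at $a$ and $y$. A second use of (A.4) gives

$$c(a,z)+c(y,z)=c(a,y)\qquad(y\in A\setminus\{a\},\ z\in A).$$

If also $z\ne a$, exchanging $y$ and $z$ and adding gives $c(y,z)=0$. Hence $A$ has two points. □

### Appendix A.1.3 Splitting Off a Maximal Subalgebra

**Lemma A4.** *Let $B$ be a fiber of a subalgebra. The space $V_B$ of functions in $V$ that are constant on some neighborhood of $B$ is closed under multiplication.*

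*Proof.* By polarization, it suffices to show that $f^2\in V$ when $f\in V$ vanishes near $B$. Put $f_\varepsilon=\varepsilon^{-1}(\varepsilon f)^c\in V$. Since $c$ is bounded below by a positive constant away from the diagonal, $f_\varepsilon\to f$ uniformly as $\varepsilon\downarrow0$, and $f_\varepsilon$ vanishes near $B$ for small $\varepsilon$.

Choose $h_n$ in the subalgebra with $h_n\downarrow\mathbf 1_B$. For $\lambda\ge0$, compactness gives

$$(\varepsilon f+\lambda h_n)^c\downarrow\max\{\varepsilon f_\varepsilon,\ \lambda-c_B\}.$$

The limit lies in $V$ by Dini's theorem. Adding $c_B-\lambda$ shows that $(c_B+\varepsilon f_\varepsilon-\lambda)_+\in V$. Also $c_B+\varepsilon f_\varepsilon\ge0$, because $f=0$ on $B$, so the same holds for $\lambda<0$. Hence $c_B+\varepsilon f_\varepsilon$ is a feature. Taking $f=0$ shows that $c_B$ is one too. Subtracting their squares yields

$$2c_Bf_\varepsilon+\varepsilon f_\varepsilon^2\in V.\tag{A.5}$$

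Letting $\varepsilon\downarrow0$ gives $c_Bf\in V$. This holds for every function in $V$ that vanishes near $B$, so $c_Bf_\varepsilon\in V$ for small $\varepsilon$. Now (A.5) gives $f_\varepsilon^2\in V$, and therefore $f^2\in V$. □

**Lemma A5.** *Let $\mathcal A$ be a maximal subalgebra and $\psi$ a feature. Either $\psi\in\mathcal A$, or $\psi(B)=\psi(E)$ for every fiber $B$ of $\mathcal A$.*

*Proof.* For any fiber $B$, the members of $\mathcal A$ that are constant near $B$ are dense in $\mathcal A$. By Lemma A4 and maximality, $\overline{V_B}=\mathcal A$.

Suppose $t\in\psi(E)\setminus\psi(B)$. Choose a continuous $\phi$ that vanishes near $\psi(B)$ and equals $1$ exactly at $t$. Then $\phi(\psi)\in V_B\subseteq\mathcal A$. Its level set $\psi^{-1}(t)$ thus contains a fiber $B'$ of $\mathcal A$. Now $\psi$ is a uniform limit of functions $\phi_n(\psi)$ with $\phi_n$ constant near $t$. These lie in $V_{B'}\subseteq\mathcal A$, so $\psi\in\mathcal A$. □

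**Proposition A1.** *Let $\mathcal A$ be a maximal subalgebra with quotient map $\pi:E\to Y$, and let $Z$ be a fiber. There are a continuous retraction $p:E\to Z$ and a cost $c_Y$ on $Y$ such that $(\pi,p):E\to Y\times Z$ is a homeomorphism and*

$$c(x,x')=c_Y(\pi x,\pi x')+c(px,px'),\qquad g-g\circ p\in\mathcal A\quad(g\in V).\tag{A.6}$$

*Proof.* We first show that, for distinct fibers $A$ and $B$,

$$\psi_g:=g^A-g^B\in\mathcal A\qquad(g\in V).\tag{A.7}$$

The map $g\mapsto\psi_g$ is norm continuous, so the sets $\{g:\psi_g\in\mathcal A\}$ and $\{g:\psi_g(A)=\psi_g(E)\}$ are closed. They cover $V$ by Lemmas A2 and A5. They are disjoint because $\psi_g$ is never constant. The function $\psi_0=c_B-c_A$ is positive on $A$ and negative on $B$, so $0$ belongs to the first set. Since $V$ is connected, (A.7) follows.

Taking $g=0$ shows that $c_B$ is constant on $A$ and $c_A$ is constant on $B$. Both constants equal $\gamma=\min_{A\times B}c$. We define $c_Y(\pi A,\pi B)=\gamma$, and $c_Y=0$ on the diagonal.

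For $z\in A$, let $N(z)=\{z'\in B:c(z,z')=\gamma\}$, which is nonempty. Take $g=-t\,c(z,\cdot)$ in (A.7). As $t\to\infty$, we have $g^A\to-c(z,\cdot)$ and $g^B+t\gamma\to-c_{N(z)}$ pointwise. Hence

$$c(z,\cdot)-c_{N(z)}\text{ is constant on each fiber.}\tag{A.8}$$

Evaluation at $z$ gives $c_{N(z)}(x)=\gamma+c(z,x)$ for $x\in A$. So each point of $N(z)$ has $z$ as its only nearest point in $A$. The sets $N(z)$ cover $B$, because $c_A=\gamma$ there. Since $A$ and $B$ were arbitrary, every $x\in E$ has a unique nearest point $p_Ax$ in every fiber $A$. By compactness, $p_A$ is continuous.

Now (A.8) says that $c(z,\cdot)-c(p_Bz,\cdot)$ is constant on each fiber, for all $z\in E$ and all fibers $B$. Evaluating this constant on $B$, and comparing minimizers on any fiber $C$, we obtain

$$c(z,x)=c_Y(\pi z,\pi x)+c(p_Bz,x)\quad(x\in B),\qquad p_C\,p_B=p_C.\tag{A.9}$$

Put $p=p_Z$. The second identity shows that $p:B\to Z$ is a bijection with inverse $p_B$. For $x,x'\in B$, expanding $c(px,x')=c(x',px)$ by the first identity in both ways gives $c(x,x')=c(px,px')$. Together with (A.9), this proves the formula for $c$ in (A.6). The map $(\pi,p)$ is a continuous bijection, hence a homeomorphism, and it follows that $c_Y$ is a cost.

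Finally, uniqueness of nearest points gives $\varepsilon^{-1}((\varepsilon g)^A+c_A)\to g\circ p_A$ pointwise as $\varepsilon\downarrow0$. By (A.7), $g\circ p_A-g\circ p$ is constant on each fiber. On $A$ it equals $g-g\circ p$. Thus the continuous function $g-g\circ p$ is constant on every fiber and belongs to $\mathcal A$. □

### Appendix A.1.4 Assembling the Factors

Let $(\mathcal A_i)_{i\in I}$ be all maximal subalgebras other than the constants, with quotient maps $\pi_i:E\to Y_i$. Fix $o\in E$. Proposition A1, applied to the fiber $Z_i$ through $o$, gives $p_i$ and $c_i$.

In the coordinates $E=Y_i\times Z_i$, every $f\in V$ has the form $f_1(y)+f_2(z)$. If also $f^2\in V$, its mixed differences vanish, so

$$\big(f_1(y)-f_1(y')\big)\big(f_2(z)-f_2(z')\big)=0\qquad\text{for all }y,y',z,z'.\tag{A.10}$$

Thus each $f\in\mathcal A_j$ depends on $y$ alone or on $z$ alone. A vector space is not the union of two proper subspaces, and $\mathcal A_j\not\subseteq\mathcal A_i$ for $j\neq i$. Hence $\pi_j$ depends on $z$ alone.

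We can therefore change $\pi_i$ arbitrarily without changing any other $\pi_j$. By compactness, $\Pi=(\pi_i)_i:E\to\prod_iY_i$ is onto. For finitely many indices, labeled $1,\dots,m$, put $T_m=p_m\circ\dots\circ p_1$. Iterating (A.6) gives

$$c(x,x')=\sum_{i\le m}c_i(\pi_ix,\pi_ix')+c(T_mx,T_mx'),\qquad g-g\circ T_m\in\sum_{i\le m}\mathcal A_i.\tag{A.11}$$

In particular $\sum_i\max c_i\le\max c$, so $I$ is at most countable.

Each fiber of $\Pi$ is a face, being a nonempty intersection of faces. If one had more than one point, Lemma A3 would give a two-point face $\{a,b\}$ inside it. By Lemma A2, $c(b,\cdot)-c(a,\cdot)$ would be a feature separating $a$ from $b$. It would lie in some $\mathcal A_i$, contradicting $\pi_ia=\pi_ib$. Hence $\Pi$ is a homeomorphism.

Enumerate $I$. The map $T_m$ replaces the first $m$ coordinates by those of $o$. So $T_m\to o$ uniformly, or $T_m\equiv o$ at the last step if $I$ is finite. By (A.11),

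$$E=\prod_iY_i,\qquad \bar c=\sum_ic_i,\qquad V|_E=\overline{\mathbb R+\textstyle\sum_i\mathcal C(Y_i)}.\tag{A.12}$$

We now return to $\Omega$. Each $\sigma\in\mathcal K$ restricts to a positive unital functional on $\mathcal A_i\cong\mathcal C(Y_i)$, that is, to some $\sigma_i\in\mathcal P(Y_i)$. The map $\sigma\mapsto(\sigma_i)_i$ is continuous and affine, and it is injective by (A.12). It is onto, as one sees by taking barycenters of product measures on $E$. Define $\kappa_i(x)=(q\delta_x)_i$, so that $(qP)_i=P\kappa_i$.

For a finite sum $f=\sum_i\kappa_i\varphi_i$, Lemma A1 and (A.12) show that $f^c$ and $\sum_i\kappa_i(\varphi_i^{c_i})$ agree on $E$. Both lie in $V$, so they agree on $\Omega$. Such sums, together with the constants, are dense in $V$. By (2) and Kantorovich duality on each $Y_i$,

$$R(P,Q)=\sum_i\sup_{\varphi\in\mathcal C(Y_i)}\{(Q\kappa_i)\varphi-(P\kappa_i)\varphi^{c_i}\}=\sum_i\mathcal D_{c_i}(P\kappa_i,Q\kappa_i).$$

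This proves (d).

For the remaining assertions, take any representation as in (d). By (3), $P\sim Q$ if and only if $P\kappa_i=Q\kappa_i$ for all $i$. Applying (A.1) to both classes shows that $V$ is the stated closed span. Also $\mathcal K$ is affinely homeomorphic to $\prod_i\mathcal P(Y_i)$, so (A.12) holds for this representation. By (A.10), the $\mathcal C(Y_i)$ are exactly the nontrivial maximal subalgebras of $V|_E$. These are intrinsic, and they determine $Y_i$, $\kappa_i$ and $c_i$. □

## Appendix A.2 Proof of Proposition 1

*Part 1.* Disjoint blocks are covered by Example 1. Conversely, suppose the class is symmetric. Every point of $\Omega$ is the only zero of a nonnegative function in $V$, namely a sum of coordinate distances. Hence $E$ is identified with $\Omega$.

If two blocks $S$ and $S'$ meet, their algebras share a nonconstant function. By (A.12), both lie in the same $\mathcal A_i$. Then $V$ contains all continuous functions of $x_{S\cup S'}$. But no block contains $S\cup S'$, so the mixed difference in all variables of $S\cup S'$ annihilates $V$. This is a contradiction.

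*Part 2.* Suppose the class is symmetric. The functions $|\Theta x-e|^2\in V$ identify $E$ with $\Theta\Omega$, and $\Omega_e$ with $\Omega\cap\Theta^{-1}e$. Each coordinate $e_j$ is a feature. Mixed differences over small coordinate squares in $E$ annihilate $V$, so $e_je_l\notin V$ for $j\ne l$. The coordinates therefore lie in distinct algebras $\mathcal A_i$. By (A.12) they vary independently, so $E$ is a product of intervals.

Now take the quadratic cost. Any interior point $e$ of $E$ is the image of an interior point $x$ of $\Omega$. For $e'$ near $e$,

$$\bar c(e,e')=\operatorname{dist}(x,\Omega_{e'})^2=(e-e')^\top(\Theta\Theta^\top)^{-1}(e-e').$$

Since $\bar c(e,\cdot)\in V$, the matrix $\Theta\Theta^\top$ is diagonal, hence the identity. The metric $\bar c^{1/2}$ (Remark 1) is then at most $|e-e'|$ along interior segments, and by continuity everywhere. So any $x\in\Omega$ can be moved to any $\Omega_{e'}$ without changing its component orthogonal to the $\theta_j$. This is the stated product structure. Conversely, on such a product the $c$-transform acts separately on each coordinate, so (c) holds. □

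## Appendix A.3 Proof of Theorem 2

We use two published facts.

* A complete length space has nonnegative Alexandrov curvature if $\sum_{1\le j<l\le3}\rho(e_j,e_l)^2\le3\sum_{j=1}^3\rho(e_0,e_j)^2$ for all $e_0,\dots,e_3$ [10].
* A compact space of nonnegative Alexandrov curvature and finite Hausdorff dimension has integer dimension $k$. Its balls satisfy $C^{-1}t^k\le\mathcal H^k(B(y,t))\le Ct^k$ for radii up to the diameter, by volume comparison [3].

**Geometry of the factors.** By Remark 1, $\rho=\bar c^{1/r}$ is a metric on $E$. By (A.2),

$$\operatorname{dist}(x,\Omega_{e'})=\rho(e,e')\qquad(x\in\Omega_e).\tag{A.13}$$

At the midpoint of a shortest segment from $\Omega_e$ to $\Omega_{e'}$, the function $u_e+u_{e'}$ is at most $2(\rho(e,e')/2)^r$. It has the same minimum on $E$ as on $\Omega$, so some $e''\in E$ satisfies

$$\rho(e,e'')^r+\rho(e'',e')^r\le2\big(\rho(e,e')/2\big)^r.$$

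Since $r>1$, the point $e''$ is a midpoint. Thus $E$ is geodesic.

Given $e_0,\dots,e_3$, choose $x_0\in\Omega_{e_0}$ and points $x_j\in\Omega_{e_j}$ nearest to it. By (A.13), the four-point inequality in $\mathbb R^d$ implies the same inequality in $E$. Each $Y_i$, with $\rho_i=c_i^{1/r}$, is isometric to a 1-Lipschitz retract of $E$. It is therefore geodesic and nonnegatively curved. Moreover, $E$ is a 1-Lipschitz image of $\bigcup_e\Omega_e\subset\mathbb R^d$. So $Y_i$ has finite, hence integer, dimension $k_i\ge1$.

**Moving the atoms.** By (3),

$$\sum_i\mathcal D_{c_i}(\kappa_i(x),\kappa_i(x'))\le|x-x'|^r.\tag{A.14}$$

Fix $x$ and nonempty closed sets $S_i\subseteq Y_i$. Let $x'$ be a point nearest to $x$ in $\Omega_F$, where $F$ is the face $\prod_i\mathcal P(S_i)$. By (A.2) and (3),

$$|x-x'|^r=\sum_i\int\rho_i(\cdot,S_i)^r\,d\kappa_i(x).\tag{A.15}$$

Comparison with (A.14) shows that $\kappa_i(x')$ is obtained by transporting the mass of $\kappa_i(x)$ to nearest points of $S_i$.

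Choose finitely many distinct pairs $(i_j,y_j)$ with $y_j\in\operatorname{supp}\kappa_{i_j}(x)$. Take $t>0$ so small that chosen points in the same factor are more than $10t$ apart. Let $w_j>0$ be the mass that $\kappa_{i_j}(x)$ gives to $B(y_j,t)$.

For $z\in\prod_jB(y_j,t)$, apply the construction with $S_i=\{z_j:i_j=i\}$, or with $S_i=Y_i$ if this set is empty. Call the resulting point $x(z)$. All the mass in $B(y_j,t)$ is sent to $z_j$. For another such tuple $z'$, the point of the corresponding set $S'_{i_j}$ nearest to $z_j$ is $z_j'$. Hence (A.14) gives

$$|x(z)-x(z')|^r\ge\sum_jw_j\,\rho_{i_j}(z_j,z_j')^r.\tag{A.16}$$

So $\prod_jB(y_j,t)$ is a Lipschitz image of a subset of $\mathbb R^d$. By the volume bounds, its Hausdorff dimension is $\sum_jk_{i_j}$. This proves (4).

**The case $r\ne2$.** Suppose that, for some $x$, the measures $\kappa_i(x)$ have at least two atoms in total. Let $y_1,y_2,\dots$ list all of them. Then the kernels at $x(z)$ have atoms $z_j$ with the same weights $w_j$. Replacing $x$ by a suitable $x(z)$, we may assume that $y_j=\gamma_j(0)$ is an interior point of a unit-speed minimizing geodesic $\gamma_j$ for $j=1,2$.

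For small $s\in\mathbb R^2$, put

$$v_s=x\big(\gamma_1(s_1w_1^{-1/r}),\ \gamma_2(s_2w_2^{-1/r}),\ y_3,\dots\big)-x.$$

By (A.15) and (A.16), $|v_s|=\|s\|_r$ and $|v_s-v_{s'}|\ge\|s-s'\|_r$. Taking $s'=-s$ forces $v_{-s}=-v_s$. The parallelogram law now gives

$$\|s-s'\|_r^2+\|s+s'\|_r^2\le2\|s\|_r^2+2\|s'\|_r^2.$$

Small multiples of the pair $(1,0),(0,1)$ give $r\ge2$, and those of $(1,1),(1,-1)$ give $r\le2$.

For $r\ne2$ there is therefore one factor, and $\kappa(x)=\delta_{\pi(x)}$ for all $x$. By (A.13), $\pi$ is a submetry. The description of $V$ follows from Theorem 1. □

## Appendix A.4 Proof of Theorem 3

Fix $i$. Given the sample $X_1,\dots,X_n$, draw $\xi_l$ from $\kappa_i(X_l)$ independently. The $\xi_l$ are independent with law $\mu=P_*\kappa_i$, and their empirical measure $\mu_n$ has conditional mean $P_n\kappa_i$. By convexity of the transport cost,

$$\mathbb E\,\mathcal D_{c_i}(P_n\kappa_i,P_*\kappa_i)\le\mathbb E\,\mathcal D_{c_i}(\mu_n,\mu).$$

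By the volume bounds, $Y_i$ is covered by $C\varepsilon^{-k}$ balls of radius $\varepsilon\le1$. For such a space, the multiscale transport bound of [15, Propositions 1 and 3] gives, for every $J\ge1$ and uniformly in $\mu$,

$$\mathbb E\,\mathcal D_{c_i}(\mu_n,\mu)\le C\Big(3^{-Jr}+n^{-1/2}\sum_{j=1}^J3^{j(k/2-r)}\Big).$$

Choose $3^J$ of order $n^{1/k}$ and sum over the at most $d$ factors in (3). This proves the upper bound.

For the lower bound, choose $i$ with $k_i=k$. On the compact set $\bigcup_e\Omega_e$, the kernel $\kappa_i$ is given by a continuous map onto $Y_i$. Any $\mu\in\mathcal P(Y_i)$ thus lifts to a measure $P_*$ for which $P_n\kappa_i$ is an empirical measure $\mu_n$ of $\mu$. By (3), $R_n\ge\mathcal D_{c_i}(\mu_n,\mu)$.

If $\mu$ is uniform on two points, binomial fluctuations give $\mathbb E[R_n]\ge C^{-1}n^{-1/2}$. If $\mu$ is normalized Hausdorff measure, then $n$ balls of radius $\varepsilon n^{-1/k}$ cover at most half of its mass for a small fixed $\varepsilon$. Hence $R_n\ge\tfrac12\varepsilon^rn^{-r/k}$. The two choices together give the lower bound. □
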